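# Polynomially Many Gene Trees Suffice for Rapid Mixing of Pseudo-likelihood-based Bayesian Inference of Species Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rooted-triple pseudo-likelihood makes each step of a Bayesian species tree sampler cheap, but it does not by itself bound the number of steps. We prove such a bound. Suppose that $M$ error-free gene trees are drawn under the multispecies coalescent from an arbitrary binary species tree on $N$ taxa. Let $f$ be its shortest internal branch length and $\theta=1-e^{-f}$. Three statements hold with probability at least $1-72N^4/(M\theta^2)$. First, the pseudo-likelihood has at most one local maximum in continuous tree space, and that maximum has the true topology. Second, if $M\ge CN^4/\theta^2$, a Metropolis sampler with nearest-neighbor interchanges and single-branch updates mixes in time polynomial in $M$ and $N$, from any starting topology. This holds for a class of exponential branch length priors that we call balanced, which includes the uniform and Yule topology priors with suitable clade-dependent rates. Third, with prune-and-regraft moves, balance is unnecessary once $M\ge CN^{11}(\log N)/\theta^2$. We also show that a polynomial number of loci is needed: with $cN^2$ gene trees, the nearest-neighbor sampler can be exponentially slow even when every internal branch has length at least one.

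**Keywords:** species trees · pseudo-likelihood · multispecies coalescent · Markov chain Monte Carlo · mixing time.

## 1 Introduction

Gene trees from different parts of a genome often disagree with each other and with the species tree. The multispecies coalescent (MSC) [14] models the disagreement caused by incomplete lineage sorting. Its likelihood is expensive to evaluate on gene tree topologies, so Liu, Yu and Edwards [10] replaced it by a product over rooted triples. Sapoval et al. [15] recently used this pseudo-likelihood inside a Markov chain Monte Carlo (MCMC) sampler. They studied the error of the topology estimate and the limiting posterior of the branch lengths, and reported that a fixed number of steps runs up to about a hundred times faster.

The aim of that work is Bayesian inference that is scalable and has guarantees. For this, the number of steps matters as much as their cost. Statistical guarantees describe the global maximizer or the exact posterior, whereas a practitioner sees the output of a local walk among super-exponentially many topologies. Phylogenetic posteriors can have several peaks between which such walks rarely move [18].

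Few mixing results are available. For the uniform distribution on trees, the mixing time of Aldous's leaf-moving chain is known up to constants [6]. For sequence data, Mossel and Vigoda [13] proved exponentially slow mixing on a mixture of two trees. The closest positive result is due to Štefankovič and Vigoda [17]. They proved rapid mixing for a heat-bath subtree prune-and-regraft (SPR) chain on sequence data from a single tree. Their theorem requires all branches to be sufficiently short and the number of characters to be exponential in the number of taxa, and their chain optimizes or integrates out the branch lengths at each step. Among distance methods, SPR search under balanced minimum evolution is known to be consistent [4]. We know of no polynomial mixing bound for a species tree posterior under the MSC.

This paper makes the following contributions. We first show that, with infinitely many loci, the pseudo-likelihood is monotone along an explicit path from any tree to the true one. A quantitative version rules out spurious local maxima with order $N^4/\theta^2$ loci. At the same sample size, we prove polynomial mixing for nearest-neighbor interchange (NNI) samplers under balanced priors. With SPR moves and a larger polynomial sample size, we remove the balance condition. These results allow every binary tree shape and impose no upper bound on branch lengths. They concern the joint chain on topologies and lengths, with proposals that ignore the data. Finally, we give an example in which the NNI sampler is exponentially slow with order $N^2$ loci.

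Our purpose is to justify the sampler. Summary methods such as ASTRAL [12] already estimate the topology efficiently, and the exponents in our bounds are too large to guide the choice of a chain length.

## 2 Methods and Theoretical Results

### 2.1 The pseudo-likelihood function on tree space

Let $\mathcal X$ be a set of $N\ge3$ taxa, with one individual sampled per taxon. A *topology* $T$ is a rooted binary tree on $\mathcal X$. We identify each node with its clade. Each of the $N-2$ clades $K$ with $1<|K|<N$ has a branch above it, of length $b_K\ge0$ in coalescent units. Thus each topology has an orthant of length vectors. Contracting zero-length branches glues these orthants into *tree space* [2].

For a point $x=(T,b)$ and a pair of taxa $p$, define the *depth*
$$h_p=\sum_{K\supseteq p}b_K .$$
In each triple $j$ of taxa, two pairs have equal depth. The depth of the third pair, the *top pair* $p_j$, exceeds theirs by some $t_j\ge0$. If $t_j=0$, the triple is *unresolved* and any pair may serve as $p_j$. Under the MSC, the probability that a gene tree groups the pair $p$ within $j$ is
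$$P_j(p)=\begin{cases}1-\tfrac23e^{-t_j},&p=p_j,\\[2pt] \tfrac13e^{-t_j},&p\ne p_j.\end{cases}$$

Let $\hat q_j(p)$ be the fraction of the $M$ gene trees that group $p$ within $j$. Up to a constant factor, the pseudo-likelihood of [10,15] is $e^{M\ell(x)}$, where
$$\ell(x)=\sum_j\sum_{p\subset j}\hat q_j(p)\log\big(3P_j(p)\big)=\sum_j\Big[\hat q_j(p_j)\log(3e^{t_j}-2)-t_j\Big].\tag{1}$$
The $t_j$ are path lengths in a single tree, so they cannot be varied independently.

### 2.2 Priors and samplers for Bayesian inference

We consider a topology prior combined with independent exponential branch lengths, where the rate $\lambda_K$ may depend on the clade. The joint prior density has the form $W(T)\exp(-\sum_K\lambda_Kb_K)$. The pseudo-posterior $\Pi$ then has density proportional to
$$W(T)\,e^{U(T,b)},\qquad U(T,b)=M\ell(T,b)-\sum_K\lambda_Kb_K .\tag{2}$$

We use three proposals.

- **Length move.** Choose an internal branch uniformly and add a uniform$(-1,1)$ variable to its length.
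- **NNI move.** Choose an internal branch uniformly, then choose uniformly one of the two other resolutions of that branch. Keep all lengths.
- **SPR move.** Choose an ordered pair $(I,J)$ of non-root nodes uniformly, and let $u$ be the parent of $I$. Do nothing if $u$ is the root, if $J=u$, or if $J$ lies in the subtree at $I$. Otherwise, detach $u$ together with the subtree at $I$, and join the other child of $u$ to the former parent of $u$. Insert $u$ between $J$ and its parent. Every node keeps the length of the branch above it, and a uniform$(-1,1)$ variable is added to that of $u$.

All three proposals are symmetric. An SPR move is undone by choosing $I$ and its former sibling, with the opposite increment. Proposals are accepted by the Metropolis rule for (2), and those that create a nonpositive length are rejected.

A *sampler* stays put with probability $1/2$ and otherwise applies one of several $\Pi$-reversible updates, chosen with fixed probabilities. It *uses* a move if it selects that move with probability at least a fixed constant $\kappa>0$. Its other updates are arbitrary. Its spectral gap is
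$$\mathrm{Gap}=\inf_\varphi\frac{\mathcal E(\varphi)}{\operatorname{Var}_\Pi\varphi},\qquad \mathcal E(\varphi)=\tfrac12\,\mathbb E\big(\varphi(x_1)-\varphi(x_0)\big)^2,$$
where $x_0,x_1$ are consecutive states of the stationary chain.

### 2.3 Theoretical results

The gene trees are drawn independently under the MSC from a binary species tree with topology $S_0$, depth vector $H$, and shortest internal branch length $f>0$. Put $\theta=1-e^{-f}$. The proofs are in Appendix A.

We begin with the limit of infinitely many loci.

**Proposition 1 (Monotone paths to the true tree).** *Suppose that all $\hat q_j(p)$ equal their expectations. Let $x$ be any point of tree space, with depth vector $h$. For each real $a$, the coordinatewise minimum $\min(h,H+a)$ is, up to an additive constant, the depth vector of a point $x_a$. As $a$ decreases, $x_a$ moves continuously from $x$ to the true tree, and $\ell(x_a)$ never decreases.*

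This path is a tropical line segment. That such segments stay in tree space is known [1,9], and related convexity notions have been used for consensus trees [5]. The new observation is that the pseudo-likelihood is monotone along them. The next theorem shows that the main consequence survives sampling noise.

**Theorem 1 (No spurious local maxima).** *With probability at least*
$$1-\frac{72N^4}{M\theta^2},\tag{3}$$
*the following statements hold.*

1. *At every point outside the open orthant of $S_0$, the function $\ell$ can be increased at rate at least $\theta/(60N^2)$ by lengthening one branch, shortening one branch, or growing one new branch out of a polytomy.*
2. *The function $\ell$ has at most one local maximum in tree space. If it exists, it is the global maximum and lies in the open orthant of $S_0$.*

*Remark 1.* The error bound stated in [15] has order $N^3/(M\theta^2)$ and concerns the global maximizer. Theorem 1 pays one more factor of $N$ and controls every point of tree space. A maximum can fail to exist because the best length of a branch may be infinite.

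The absence of local maxima does not imply rapid mixing. Exponentially many orthants meet at a large polytomy, and a chain could wander among them without finding an exit. To exclude this, we use the following conditions on the prior.

- **(A)** For a constant $\lambda\ge1$, we have $\lambda^{-1}\le\lambda_K\le\lambda N^2$ for all $K$, and $W(T)\le N^{\lambda N}W(T')$ for all $T,T'$.
- **(B)** The prior is *balanced*: $W(T)\propto\prod_K|K|$, where $K$ ranges over the clades of $T$ with $1<|K|<N$.

*Remark 2.* Assumption A covers the uniform and Yule topology priors with i.i.d. exponential lengths. The topology prior is always proportional to $W(T)/\prod_K\lambda_K$. Hence both assumptions hold for each of the following:

- the uniform topology prior with $\lambda_K=|K|$;
- the Yule prior, proportional to $\prod_K(|K|-1)^{-1}$, with $\lambda_K=\binom{|K|}2$;
- the topology prior proportional to $\prod_K|K|$, with i.i.d. exponential lengths.

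From now on, $c$ and $C$ denote positive constants that depend only on $\lambda$ and $\kappa$.

**Theorem 2 (Rapid mixing with NNI moves).** *Suppose that Assumptions A and B hold and that the sampler uses length moves and NNI moves. If $M\ge CN^4/\theta^2$, then with probability at least (3),*
$$\mathrm{Gap}\ge cM^{-7}N^{-31}.\tag{4}$$

**Theorem 3 (Rapid mixing with SPR moves).** *Suppose that Assumption A holds and that the sampler uses length moves and SPR moves. If $M\ge CN^{11}(\log N)/\theta^2$, then (4) holds with probability at least (3).*

*Remark 3.* To prove Theorem 2, we construct a flow that has positive divergence in every wrong orthant. Under Assumption B, its fluxes cancel exactly wherever three orthants meet. Every set of wrong topologies must then lose mass through its boundary. The cancellation is a form of the balancing condition of tropical geometry [11]. The proof of Theorem 3 instead gives each wrong topology a much more probable neighbor, a strategy used for variable selection in [19].

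*Remark 4.* Theorems 1–3 use the data only through one deterministic condition, inequality (6) below. It holds whenever each $\hat q_j(p)$ is within $\theta/(12N^3)$ of its MSC probability. The conclusions therefore also apply to estimated or dependent gene trees whose triple frequencies are this accurate.

**Corollary 1 (Polynomial-time sampling).** *In the setting of Theorem 2 or Theorem 3, start the sampler at any topology, with independent uniform$(0,1)$ branch lengths. With probability at least (3) over the data, its law is within total variation distance $\varepsilon$ of $\Pi$ after*
$$CM^7N^{31}\big(MN^4+\log(1/\varepsilon)\big)$$
*steps, for every $\varepsilon\in(0,1)$.*

When $f\ge1$, Hoeffding's inequality shows that $O(\log N)$ loci identify $S_0$ by a plurality vote on each triple. The NNI sampler can need far more.

**Theorem 4 (Slow mixing with quadratically many loci).** *There is a constant $c_0>0$ such that, for every sufficiently large even $N$, some species tree with $f=1$ has the following property. Let $M=\lfloor c_0N^2\rfloor$, and let the prior satisfy Assumption A with all $\lambda_K=1$. Suppose that the sampler changes the topology only by the NNI move of Section 2.2. Then $\mathrm{Gap}\le e^{-M/2}$ with probability at least $0.9$.*

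*Remark 5.* The prior in Theorem 4 may be balanced. Thus the exponent $4$ in the sample size of Theorem 2 cannot be lowered below $2$.

## 3 Discussion

Once the triple frequencies are tabulated, each move of Section 2.2 costs $O(N^3)$ arithmetic operations. Corollary 1 therefore makes pseudo-likelihood-based Bayesian inference a polynomial-time procedure as a whole, for every binary species tree, given polynomially many loci and one of the priors above. It needs no good starting tree, guided proposals or heated chains.

Theorem 4 shows that treating dependent triples as independent also has a computational cost. In its proof, one sampling fluctuation is counted in order $N^2$ triples, while the evidence against a wrong clade is counted in order $N$ triples. The fluctuation then creates a trap, although the true topology is far more probable.

Several questions remain open. The number of loci needed for rapid NNI mixing is located only between orders $N^2$ and $N^4$. We have not shown that NNI moves alone suffice under the uniform topology prior with i.i.d. lengths; for that prior we need SPR moves. Our results concern sampling from the pseudo-posterior and do not repair the undercoverage of credible intervals observed in [15]. Finally, the proofs use the form of the rooted-triple probabilities, and they do not cover the full likelihood, unrooted quartets or networks.

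## References

1. Ardila, F., Klivans, C.J.: The Bergman complex of a matroid and phylogenetic trees. *Journal of Combinatorial Theory, Series B* **96**(1), 38–49 (2006)
2. Billera, L.J., Holmes, S.P., Vogtmann, K.: Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics* **27**(4), 733–767 (2001)
3. Bobkov, S.G.: Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* **27**(4), 1903–1921 (1999)
4. Bordewich, M., Gascuel, O., Huber, K.T., Moulton, V.: Consistency of topological moves based on the balanced minimum evolution principle of phylogenetic inference. *IEEE/ACM Transactions on Computational Biology and Bioinformatics* **6**(1), 110–117 (2009)
5. Comăneci, A.: Tropical convexity in location problems. arXiv:2307.04465 (2023)
6. Féray, V., Teyssier, L.: The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955 (2026)
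7. Jerrum, M., Son, J.B., Tetali, P., Vigoda, E.: Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Annals of Applied Probability* **14**(4), 1741–1765 (2004)
8. Kannan, R., Lovász, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* **13**, 541–559 (1995)
9. Lin, B., Sturmfels, B., Tang, X., Yoshida, R.: Convexity in tree spaces. *SIAM Journal on Discrete Mathematics* **31**(3), 2015–2038 (2017)
10. Liu, L., Yu, L., Edwards, S.V.: A maximum pseudo-likelihood approach for estimating species trees under the coalescent model. *BMC Evolutionary Biology* **10**, 302 (2010)
11. Maclagan, D., Sturmfels, B.: *Introduction to Tropical Geometry*. American Mathematical Society (2015)
12. Mirarab, S., Reaz, R., Bayzid, M.S., Zimmermann, T., Swenson, M.S., Warnow, T.: ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics* **30**(17), i541–i548 (2014)
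13. Mossel, E., Vigoda, E.: Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Annals of Applied Probability* **16**(4), 2215–2234 (2006)
14. Rannala, B., Yang, Z.: Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. *Genetics* **164**(4), 1645–1656 (2003)
15. Sapoval, N., Liu, Z., Tamiji, M., Li, M., Nakhleh, L.: Theoretical and empirical performance of pseudo-likelihood-based Bayesian inference of species trees under the multispecies coalescent. Manuscript
16. Sinclair, A., Jerrum, M.: Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* **82**(1), 93–133 (1989)
17. Štefankovič, D., Vigoda, E.: Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. arXiv:1003.5964 (2010)
18. Whidden, C., Matsen, F.A.: Quantifying MCMC exploration of phylogenetic tree space. *Systematic Biology* **64**(3), 472–491 (2015)
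19. Yang, Y., Wainwright, M.J., Jordan, M.I.: On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* **44**(6), 2497–2532 (2016)

## A Supplementary materials

### A.1 Notation and auxiliary results

Put $n=\binom N3$, $d=N-2$, $\Lambda=2Mn+\lambda N^2$, and
$$\omega_j=(3-2e^{-t_j})^{-1}\in(\tfrac13,1].$$
As a function of $t_j$, the $j$th term of (1) has derivative $3\omega_j\hat q_j(p_j)-1\in[-1,2]$. Its second derivative lies in $[-6,0]$, and its value is at most $\log3$.

Hence $\ell$ and $U$ are concave on each orthant and vanish at the origin. Under Assumption A,
$$|\partial U/\partial b_K|\le\Lambda\le CMN^3,\qquad U\le Mn\log3-\|b\|_1/\lambda .$$
Let $Z(T)=\int e^{U(T,b)}db$, and let $\mu_T$ be the conditional posterior, with density $e^U/Z(T)$. Integrating over $b+[0,\infty)^d$ gives
$$Z(T)\ge e^{U(T,b)}\Lambda^{-d}\quad\text{for every }b.\tag{5}$$

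**Regular data.** A *link* consists of two distinct pairs $p,p'$ that share a taxon. It determines the triple $j=p\cup p'$. Let $\sigma(u)=\operatorname{sign}(u)(1-e^{-|u|})$, so that $\sigma'(u)=e^{-|u|}$. Then
$$P_j(p)-P_j(p')=\sigma(h_p-h_{p'}).$$
Put $\tau=\theta/(18N)$ and
$$\xi_{pp'}=\hat q_j(p)-\hat q_j(p')-\sigma(H_p-H_{p'}),\qquad
\rho_{pp'}=\min\Big\{|\xi_{pp'}|,\ \frac{\xi_{pp'}^2\,e^{|H_p-H_{p'}|}}{2\tau}\Big\}.$$
We call the data *regular* if
$$\sum_{\text{links}}\rho_{pp'}\le\theta/12.\tag{6}$$
The inequality $|\xi|\le\tau/2+\xi^2/(2\tau)$ shows that $|\xi_{pp'}|\le\tau/2+\rho_{pp'}$ always holds.

**Lemma 1.** *The data are regular with probability at least (3).*

*Proof.* Each $\xi_{pp'}$ has mean zero. Consider a triple of true length $t$. Its two links that contain the true top pair have variance $(\frac53e^{-t}-e^{-2t})/M$, and its third link has variance $\frac23e^{-t}/M$. So the triple contributes at most $4/(2\tau M)$ to $\mathbb E\sum\rho_{pp'}$. The total is at most $6N^4/(M\theta)$. Apply Markov's inequality. ∎

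**Pair scores.** At a point $x$, define
$$R_j(p)=3\omega_j\big(\hat q_j(p)-P_j(p)\big),\qquad g_p=\sum_{j\supset p}R_j(p),\qquad F(K)=\sum_{p\subseteq K}g_p .$$
These quantities depend only on the point $x$, and not on the orthant in which it is viewed. We have $\sum_{p\subset j}R_j(p)=0$, so $F(\mathcal X)=0$. Also $F$ vanishes on singletons.

Explicitly, $R_j(p)=3\omega_j\hat q_j(p)-1$ for the top pair, and $R_j(p)=3\omega_j(\hat q_j(p)-\frac12)+\frac12$ for the others. Thus $|g_p|\le2N$, and each $R_j(p)$ is $6$-Lipschitz in $t_j$.

**Lemma 2.** *On each orthant, $\partial\ell/\partial b_K=F(K)$. For every vector $v$ indexed by pairs,*
$$-\langle g,v\rangle=\sum_{\mathrm{links}}\omega_j\,(v_p-v_{p'})\big[\sigma(h_p-h_{p'})-\sigma(H_p-H_{p'})-\xi_{pp'}\big].\tag{7}$$
*For any two points $x,x'$ with depth vectors $h,h'$,*
$$\big|\ell(x')-\ell(x)-\langle g(x),h'-h\rangle\big|\le2N^3\|h'-h\|_\infty^2.\tag{8}$$

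*Proof.* The length $t_j$ includes $b_K$ exactly when $|j\cap K|=2$. Such a triple contributes $R_j(p_j)$ to both $\partial\ell/\partial b_K$ and $F(K)$. Every other triple contributes zero to both.

Since the three values $R_j(p)$ sum to zero,
$$3\sum_{p\subset j}v_pR_j(p)=\sum_{\text{links in }j}(v_p-v_{p'})\big(R_j(p)-R_j(p')\big).$$
Substituting the definition of $R_j$ gives (7).

For (8), view the state $(p_j,t_j)$ of a triple as a point on three half-lines joined at their origins. The distance $L$ between its states at $x$ and $x'$ is at most $2\|h'-h\|_\infty$. On the half-line of $p$, the derivative of the $j$th term of (1) is $R_j(p)$. Integrate this derivative along the path between the two states. Freezing $R_j$ at its value at $x$ turns the integral into $\sum_{p\subset j}R_j(p)(h'_p-h_p)$, with error at most $3L^2$. Sum over the $n\le N^3/6$ triples. ∎

**Blocks.** Contract the zero-length branches of $x$. For two children $I,J$ of the same node, the *block* $(I,J)$ is the set of pairs with one taxon in $I$ and one in $J$. The blocks partition the pairs, and $h$ is constant on each block. Write
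$$g(I,J)=\sum_{p\in(I,J)}g_p=F(I\cup J)-F(I)-F(J),\qquad G(x)=\sum_{\text{blocks}}|g(I,J)| .$$
Let $\gamma(x)$ be the largest of the numbers $|F(K)|$, over clades $K$ of the contracted tree, and $F(I\cup J)$, over its blocks.

**Lemma 3.** *Suppose that the data are regular and that $x$ lies outside the open orthant of $S_0$. Then*
$$\theta/12\le G(x)\le5N^2\gamma(x).$$
*In particular, $\gamma(x)\ge\gamma_0:=\theta/(60N^2)$.*

*Proof.* We start with the upper bound. Each block has $g(I,J)\le3\gamma$. At a node $K$ with children $I_1,\dots,I_k$, the block scores sum to
$$F(K)-\sum_iF(I_i)\ge-(k+1)\gamma\ge-3\binom k2\gamma .$$
Since $|u|=2u_+-u$, their absolute values sum to at most $9\binom k2\gamma$. There are at most $\binom N2$ blocks in all, so $G\le5N^2\gamma$.

For the lower bound, it suffices to find a vector $v$ with entries in $[0,1]$, constant on blocks, such that $-\langle g,v\rangle\ge\theta/12$.

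Put $\Delta=h-H$. Given $v$, orient each link so that $w=v_p-v_{p'}\ge0$, and write $D=H_p-H_{p'}$ and $\delta=\Delta_p-\Delta_{p'}$. The link contributes $\omega_jY$ to (7), where
$$Y=w\,[\sigma(D+\delta)-\sigma(D)-\xi].$$
We use three estimates.

- **(i)** If $w=0$ or $\delta\ge\tau w$, then $Y\ge-\rho$. Indeed, $\sigma'\ge e^{-|D|}/2$ on $[D,D+\tau]$, so $Y\ge\frac12\tau e^{-|D|}w^2-|\xi|w$. This is at least $-|\xi|$ and at least $-\xi^2e^{|D|}/(2\tau)$.
- **(ii)** If $\delta\ge-\tau$, then $Y\ge-\tau-|\xi|\ge-\frac32\tau-\rho$.
- **(iii)** If $w=1$, $h_p\ge h_{p'}$ and $H_p<H_{p'}$, then $D\le-f$. Hence $Y\ge\theta-|\xi|\ge\theta-\frac12\tau-\rho$.

Let $\psi_a(u)=\min\{1,(u-a)_+/\tau\}$. This function is nondecreasing and $1/\tau$-Lipschitz. So (i) applies to every link on whose two pairs $v=\psi_a(\Delta)$. Call a block *mixed* if $H$ is not constant on it.

*Case 1: no block is mixed.* In a resolved triple of $x$, the two non-top pairs lie in one block, so they have equal true depth. The triple is therefore resolved as in $S_0$. Since $x$ is outside the open orthant of $S_0$, some triple is unresolved. Let $p'$ be its true top pair and $p$ another of its pairs.

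Take $a=\Delta_{p'}$ and $v=\psi_a(\Delta)$, which is constant on blocks. Since $\Delta_p-a\ge f\ge\tau$, the link $p,p'$ satisfies (iii). All other links satisfy (i). By (6),
$$-\langle g,v\rangle\ge\theta/3-\tau/2-\theta/12\ge\theta/12 .$$

*Case 2: some block is mixed.* Let $a$ be the maximum of $\Delta_p$ over all pairs in mixed blocks. Choose a mixed block $(I,J)$ that attains it. Let $H_*$ be the minimum of $H$ on this block. Within the block, $\Delta=a$ exactly where $H=H_*$.

Because $H$ is not constant on $(I,J)$, the block contains two pairs that share a taxon, one of true depth $H_*$ and one of greater true depth. After exchanging $I$ and $J$ if necessary, we have $y,y'\in I$ and $z\in J$ with
$$H_{yz}=H_*<H_{y'z}.$$
It follows that $H_{yy'}=H_*$. The branch above $I$ has positive length, so $h_{yy'}>h_{yz}$ and $\Delta_{yy'}>a$.

The block $\mathcal B$ containing $\{y,y'\}$ is therefore not mixed. All its pairs lie inside $I$ and have $H=H_*$ and $\Delta>a$. Define $v=1$ on $\mathcal B$ and $v=\psi_a(\Delta)$ elsewhere. Then $v$ vanishes on mixed blocks and is constant on every block.

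Links that avoid $\mathcal B$ satisfy (i). At most $2N|\mathcal B|$ links meet $\mathcal B$. Each of them either has $w=0$, or has $p\in\mathcal B$ and $\Delta_{p'}<a+\tau$, in which case (ii) applies.

Finally, for each $p\in\mathcal B$, consider the triple $p\cup\{z\}$. Its other two pairs lie in $(I,J)$, so their true depths are at least $H_*=H_p$. Its true top pair $p'$ is thus one of these two. Then $v_{p'}=0$, $H_{p'}>H_p$ and $h_p>h_{p'}$, so this link satisfies (iii). Summing over all links,
$$-\langle g,v\rangle\ge|\mathcal B|\Big(\frac\theta3-3N\tau\Big)-\frac\theta{12}=|\mathcal B|\frac\theta6-\frac\theta{12}\ge\frac\theta{12}.\qquad∎$$

The last lemma reduces mixing to the flow between topologies, following the decomposition method [7]. It uses two published inequalities.

- If $\mu$ is a log-concave probability measure on $\mathbb R^d$ and $\varphi$ is Lipschitz, then $\operatorname{Var}_\mu\varphi\le C_1\int\|b\|_2^2\,d\mu\int\|\nabla\varphi\|_2^2\,d\mu$, where $C_1$ is universal [3,8].
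- A finite reversible chain with conductance at least $\Phi$ has spectral gap at least $\Phi^2/2$ [16].

For sets $\mathcal A,\mathcal A'$ of topologies, let $Q(\mathcal A,\mathcal A')$ be the probability that one step of the stationary sampler starts in $\mathcal A$ and ends in $\mathcal A'$.

**Lemma 4.** *Suppose that Assumption A holds and that the sampler uses length moves. Let $0<\Phi\le1$. If $Q(\mathcal A,\mathcal A^c)\ge\Phi\,\Pi(\mathcal A)$ for every set $\mathcal A$ of topologies not containing $S_0$, then*
$$\mathrm{Gap}\ge c\,\Phi^2M^{-5}N^{-19}.$$

*Proof.* It suffices to consider bounded $\varphi$. Fix $T$ and write $\mu=\mu_T$. By (5) at the origin and the upper bound on $U$,
$$\int e^{\|b\|_1/(2\lambda)}d\mu\le3^{Mn}(2\lambda\Lambda)^d\le e^{CMN^3}.$$
Hence $\int\|b\|_2^2\,d\mu\le CM^2N^6$.

Put $r=1/(d\Lambda)$. A shift by a vector in $[0,r]^d$ changes the density of $\mu$ by a factor of at most $e$. Let $\bar\varphi(b)$ be the average of $\varphi$ over $b+[0,r]^d$, which is a Lipschitz function. With $\mathbf e_K$ denoting a coordinate vector, set
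$$D_K(t)=\int\big(\varphi(b+t\mathbf e_K)-\varphi(b)\big)^2d\mu,\qquad \mathcal S=\sum_K\int_0^rD_K(t)\,dt .$$
Changing one coordinate at a time and applying Cauchy–Schwarz gives
$$\int(\varphi-\bar\varphi)^2d\mu\le e\,d\,r^{-1}\mathcal S .$$

Next, $r\,\partial_K\bar\varphi$ is an average of increments of $\varphi$ along $r\mathbf e_K$, so $\int(\partial_K\bar\varphi)^2d\mu\le er^{-2}D_K(r)$. Also $D_K(r)\le2D_K(t)+2eD_K(r-t)$ for $0\le t\le r$. Averaging over $t$ gives
$$\int\|\nabla\bar\varphi\|_2^2\,d\mu\le Cr^{-3}\mathcal S .$$

The Dirichlet form $\mathcal E_T$ of the length move under $\mu$ satisfies $\mathcal E_T(\varphi)\ge\mathcal S/(2ed)$. Applying the log-concave inequality to $\bar\varphi$, we obtain
$$\operatorname{Var}_\mu\varphi\le CM^2N^6r^{-3}\mathcal S\le CM^5N^{19}\mathcal E_T(\varphi).$$
Consequently,
$$V:=\sum_T\Pi(T)\operatorname{Var}_{\mu_T}\varphi\le CM^5N^{19}\mathcal E(\varphi).$$

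Let $\tilde\varphi(T)=\int\varphi\,d\mu_T$. The finite chain with transition probabilities $Q(T,T')/\Pi(T)$ is reversible. Its conductance is at least $\Phi$, because one side of every cut omits $S_0$. Hence $\operatorname{Var}_\Pi\tilde\varphi\le2\Phi^{-2}\mathcal E(\tilde\varphi)$.

Each increment of $\tilde\varphi$ is an increment of $\varphi$ plus two deviations $\pm(\varphi-\tilde\varphi)$, so $\mathcal E(\tilde\varphi)\le3\mathcal E(\varphi)+3V$. The lemma now follows from $\operatorname{Var}_\Pi\varphi=V+\operatorname{Var}_\Pi\tilde\varphi$. ∎

### A.2 Proofs of the main results

**Proof of Proposition 1.** Up to an additive constant, a vector is a depth vector exactly when its minimum in every triple is attained at least twice. This is the usual three-point condition for ultrametrics, and coordinatewise minima preserve it. So $x_a$ is well defined. It equals $x$ for large $a$ and the true tree for very negative $a$.

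Put $\Delta=h-H$. The path is piecewise linear, and additive constants do not matter because $\sum_pg_p=0$. By (8), for all but finitely many $a$,
$$-\frac{d}{da}\ell(x_a)=-\langle g(x_a),v\rangle,\qquad v_p=\mathbf 1\{\Delta_p>a\}.$$
At $x_a$, the depth vector minus $H$ equals $\min(\Delta,a)$ up to a constant. This is larger where $v=1$ than where $v=0$. Since $\xi=0$ and $\sigma$ is increasing, every term of (7) is nonnegative. ∎

By Lemma 1, we may assume regular data in the next three proofs.

**Proof of Theorem 1.** Let $x$ lie outside the open orthant of $S_0$, so that $\gamma(x)\ge\gamma_0$. If $\gamma(x)=|F(K)|$ for a clade $K$ of the contracted tree, then $1<|K|<N$ and $b_K>0$. Changing $b_K$ in the appropriate direction increases $\ell$ at rate $\gamma(x)$. Otherwise $\gamma(x)=F(I\cup J)$ for two children $I,J$ of a polytomy. Growing a branch above $I\cup J$ then increases $\ell$ at this rate. This proves the first statement.

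For $0<\varepsilon<\gamma_0$, the function $\ell-\varepsilon\|b\|_1$ attains its maximum, because $\ell$ is bounded above. By the first statement, it does so in the open orthant of $S_0$. Letting $\varepsilon\to0$ shows that the supremum of $\ell$ over this orthant is its global supremum.

Regularity gives $|\xi_{pp'}|\le\tau/2+\theta/12<\theta$, so every true top pair has positive frequency. On the orthant of $S_0$, each term of (1) is then strictly concave in $t_j$. Each $b_K$ equals some $t_j$, so $\ell$ is strictly concave there. The second statement follows. ∎

**Proof of Theorem 2.**

*Step 1: a flow with positive divergence.* Fix $T\ne S_0$. For each internal node $K$, including the root, with children $I,J$, put
$$n_K=|I||J|,\qquad a_K=g(I,J)/n_K .$$
For a non-root internal node $K$ with parent $K^+$, put $X_K=a_K-a_{K^+}$. This defines a smooth vector field $X$ on the closed orthant of $T$, with $|X_K|\le4N$ and bounded derivatives.

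For a pair $p$, the sum $\sum_{K\supseteq p}X_K$ telescopes to $a_{K(p)}-a_{\mathcal X}$, where $K(p)$ is the smallest clade containing $p$. Since $\sum_pg_p=0$,
$$X\cdot\nabla\ell=\sum_KX_KF(K)=\sum_Kn_Ka_K^2=:\mathcal I .$$
In the open orthant, Lemma 3 and Cauchy–Schwarz give
$$\mathcal I\ge G^2\Big/\binom N2\ge\frac{\theta^2}{72N^2}.$$
The prior term satisfies
$$\Big|\sum_K\lambda_KX_K\Big|\le3\lambda N^2\sum_K|a_K|\le3\lambda N^{5/2}\sqrt{\mathcal I}.$$

To compute the divergence, use the depths $h_K$ of all $N-1$ internal nodes as variables, with $b_K=h_K-h_{K^+}$. Then $\partial\ell/\partial h_K=n_Ka_K$ and $\partial/\partial b_K=\sum_{L\subseteq K}\partial/\partial h_L$, where $L$ ranges over internal nodes. Telescoping along the path from each $L$ to the root gives
$$\operatorname{div}X=\sum_L\frac{\partial(a_L-a_{\mathcal X})}{\partial h_L}=\sum_L\frac1{n_L}\frac{\partial^2\ell}{\partial h_L^2}.$$
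The second equality holds because $a_{\mathcal X}$ is unchanged by a common shift of all depths.

Each $t_j$ is a difference of two node depths. It involves $h_L$ only if $j$ contains a pair from the block at $L$, which happens for at most $Nn_L$ triples. Thus $\operatorname{div}X\ge-6N^2$.

For $M\ge CN^4/\theta^2$, these bounds give
$$\operatorname{div}(e^UX)\ge e^U\big(M\mathcal I-3\lambda N^{5/2}\sqrt{\mathcal I}-6N^2\big)\ge e^U .$$
Since $e^U$ decays exponentially, integration over the orthant yields
$$Z(T)\le-\sum_K\int_{b_K=0}e^UX_K .\tag{9}$$

*Step 2: cancellation on faces.* A generic point of the face $b_K=0$ has exactly one node with three children. Call them $I_1,I_2,I_3$, with sizes $m_1,m_2,m_3$, and write $g_{ik}=g(I_i,I_k)$.

Exactly three topologies contain this face. They share their other clades, the coordinates on the face, and the values of $U$ and $g$ there. In the topology with $K=I_1\cup I_2$,
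$$|K|X_K=\Big(\frac1{m_1}+\frac1{m_2}\Big)g_{12}-\frac{g_{13}+g_{23}}{m_3}.$$
The three expressions of this form sum to zero, since the coefficients of each $g_{ik}$ cancel. By Assumption B, the three weights $W(T)$ are proportional to the corresponding sizes $|K|$. Hence the three values $W(T)X_K$ sum to zero at every point of the face.

*Step 3: conductance.* Let $\mathcal A$ omit $S_0$. Multiply (9) by $W(T)$ and sum over $T\in\mathcal A$. Faces whose three topologies all lie in $\mathcal A$ contribute nothing. Therefore
$$\sum_{T\in\mathcal A}W(T)Z(T)\le4N\sum_{(T,K)}W(T)\int_{b_K=0}e^U,\tag{10}$$
where the last sum is over $T\in\mathcal A$ and branches $K$ at which some NNI leads to a topology $T'\notin\mathcal A$.

For such a pair, $W(T')\ge W(T)/N$. Both $U(T,b)$ and $U(T',b)$ are at least their common value at $b_K=0$ minus $\Lambda b_K$. Hence
$$\int\min\big\{W(T)e^{U(T,b)},\,W(T')e^{U(T',b)}\big\}\,db\ge\frac{W(T)}{N\Lambda}\int_{b_K=0}e^U .$$
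This NNI is proposed with probability at least $\kappa/(2d)$, and distinct pairs $(T,K)$ give distinct pairs $(T,T')$. Combining this with (10),
$$Q(\mathcal A,\mathcal A^c)\ge\frac{\kappa}{8N^3\Lambda}\,\Pi(\mathcal A)\ge\frac{c}{MN^6}\,\Pi(\mathcal A).$$
Lemma 4 gives (4). ∎

**Proof of Theorem 3.** Put
$$s=\frac{\gamma_0}{100N^3},\qquad\eta=\frac{s}{10N^3},\qquad\Gamma=\frac{M\gamma_0\eta}{2}.$$
Here $\Gamma$ is a constant multiple of $M\theta^2/N^{10}$. Taking $C$ large in the hypothesis ensures that
$$M\gamma_0\ge30\lambda N^2,\qquad e^\Gamma\ge64N^{4+\lambda N}.\tag{11}$$

*Step 1: an improving move at every wrong state.* Let $x=(T,b)$ with $T\ne S_0$. Call a branch *short* if its length is at most $\eta$. Obtain $\bar x$ by contracting all short branches. Then $\bar x$ is outside the open orthant of $S_0$, so Lemma 3 applies to it. In this step, $F$, $G$ and $\gamma$ are evaluated at $\bar x$.

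Suppose first that $\gamma=|F(K)|$ for a clade $K$ of $\bar x$. Then $b_K>\eta$. Obtain $x'$ from $x$ by adding $\eta\operatorname{sign}F(K)$ to $b_K$. The depth vectors of $x$ and $x'$ are within $N\eta$ of that of $\bar x$. Applying (8) twice at $\bar x$,
$$\ell(x')-\ell(x)\ge\gamma\eta-4N^5\eta^2\ge0.9\gamma_0\eta .$$
The prior term in $U$ changes by at most $\lambda N^2\eta$, so $U(x')-U(x)\ge\Gamma$.

Otherwise $\gamma=F(I\cup J)$, where $I,J$ are children of a node $Y$ of $\bar x$ that has at least three children. In $T$, they are not both children of $Y$. Label them so that the parent $u$ of $I$ in $T$ is not $Y$. Then $u$ is not the root, and its branch is short.

Let $x^\zeta$ be the result of the SPR move $(I,J)$ with increment $\zeta\ge0$. This move rearranges only nodes that are contracted into $Y$. So in both $x$ and $x^0$, the long branches have the same clades and lengths as in $\bar x$, and each short branch lies above a union of children of one node of $\bar x$. Such a union contains either all pairs of a given block of $\bar x$ or none.

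It follows that $h(x)-h(\bar x)$ and $h(x^0)-h(\bar x)$ are constant on the blocks of $\bar x$, with values in $[0,N\eta]$. Moreover,
$$h_p(x^\zeta)=h_p(x^0)+\zeta\,\mathbf 1\{p\subseteq I\cup J\}.$$
For $\zeta\in[s,2s]$, two applications of (8) and the bound $G\le5N^2\gamma$ give
$$\begin{aligned}\ell(x^\zeta)-\ell(x)&\ge\zeta\gamma-GN\eta-2N^3\big[(\zeta+N\eta)^2+(N\eta)^2\big]\\&\ge s\gamma-\tfrac12s\gamma-9N^3s^2\ \ge\ 0.4\gamma_0s .\end{aligned}$$
The sum $\sum_K\lambda_Kb_K$ increases by at most $\lambda N^2(N\eta+2s)\le0.1M\gamma_0s$. Hence $U(x^\zeta)-U(x)\ge\Gamma$. If $I$ and $J$ are siblings in $T$, this move only lengthens one branch. Otherwise it changes the topology.

*Step 2: a more probable neighbor.* By Step 1, every $b$ in the orthant of $T$ has at least one of two properties.

1. Adding $\eta$, $-\eta$ or $s$ to one coordinate keeps $b$ in the orthant and raises $U$ by at least $\Gamma$.
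2. Some SPR pair $(I,J)$ changes the topology and raises $U$ by at least $\Gamma$ for all $\zeta\in[s,2s]$.

Translations preserve Lebesgue measure, so the first property has $\mu_T$-probability at most $3Ne^{-\Gamma}\le\frac12$. There are at most $4N^2$ SPR pairs. Hence one fixed pair has the second property on a set $\mathcal O$ with $\mu_T(\mathcal O)\ge1/(8N^2)$. Let $T^*$ be the topology that this pair produces.

The map $x\mapsto x^s$ preserves Lebesgue measure, so $Z(T^*)\ge e^\Gamma Z(T)/(8N^2)$. By (11) and Assumption A, these proposals from $\mathcal O$ are always accepted, and
$$\Pi(T^*)\ge8N^2\,\Pi(T),\qquad Q(T,T^*)\ge\frac{\kappa s}{64N^4}\,\Pi(T).$$

*Step 3: conductance.* Let $\mathcal A$ omit $S_0$. Since SPR moves can be reversed, each topology equals $T^*$ for at most $4N^2$ topologies $T$. So the topologies $T\in\mathcal A$ with $T^*\in\mathcal A$ have total mass at most $\Pi(\mathcal A)/2$. The remaining ones give
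$$Q(\mathcal A,\mathcal A^c)\ge\frac{\kappa s}{128N^4}\,\Pi(\mathcal A)\ge\frac{c\,\theta}{N^9}\,\Pi(\mathcal A)\ge\frac c{MN^6}\,\Pi(\mathcal A).$$
Lemma 4 gives (4). ∎

**Proof of Corollary 1.** There are at most $(2N)^N$ topologies, and each has $Z(T)\le3^{Mn}\lambda^d$. On the unit cube, $U\ge-d\Lambda$. So the density of the initial law with respect to $\Pi$ is at most
$$(2N)^NN^{\lambda N}3^{Mn}\lambda^de^{d\Lambda}\le e^{CMN^4}.$$
The sampler is reversible and stays put with probability at least $1/2$. It therefore contracts mean-zero functions in $L^2(\Pi)$ by a factor $1-\mathrm{Gap}$ per step. After $t$ steps, the total variation distance is at most $\exp(CMN^4-t\,\mathrm{Gap})$. Apply (4). ∎

**Proof of Theorem 4.**

*The species tree and the data.* Write $N=2m+2$. Take $S_0=((A_1,A_2),(y,z))$, where $A_1,A_2$ are binary subtrees with $m$ taxa each, and let $A=A_1\cup A_2$. Give length $1$ to the branches above $A$ and $\{y,z\}$, and length $N$ to all other internal branches.

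With probability at least $1-MNe^{-N}$, the two lineages entering each branch of length $N$ coalesce in it, in every gene tree. All gene trees then display $A_1$ and $A_2$ correctly. The triples fall into three types.

- **Type 0:** at least two taxa lie in the same $A_i$. The true top pair has frequency $1$.
- **Type 1:** one taxon from each $A_i$, together with $y$ or $z$. The $m^2$ triples containing $y$ have identical frequencies, as do the $m^2$ containing $z$.
- **Type 2:** $y$, $z$ and one taxon of $A$. There are $2m$ such triples.

Triples of types 1 and 2 have true length $1$. With probability tending to one, all their true top pairs have frequency at least $0.7$. Any wrongly resolved triple then has a nonpositive term in (1).

Let $t_y,t_z$ be the lengths that maximize the correctly resolved type 1 terms containing $y$ and $z$, respectively. They are the same smooth increasing function of the two true top pair frequencies. The difference of these frequencies is an average of $M$ independent, centered, nondegenerate variables whose law does not depend on $N$.

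By the central limit theorem, there is an absolute constant $\alpha>0$ with the following property. For large $N$, with probability at least $0.9$, the events above hold, $t_y,t_z\in[0.9,1.1]$, and
$$\alpha/\sqrt M\le\zeta:=|t_z-t_y|\le1/(\alpha\sqrt M).$$
Fix such data, and assume by symmetry that $t_z>t_y$. For fixed $c_0$, we have $m\zeta=O(1)$. Choosing $c_0$ small makes $m\zeta$ larger than any prescribed absolute constant.

*The trap.* For $i=0,1$, let $D_i\ge0$ be the total amount by which the type $i$ terms of (1) fall short of their individual suprema. Let $\ell_2$ be the sum of the type 2 terms. Put $D=D_0+D_1-\ell_2$, so that $\ell=\text{const}-D$. We compute unnormalized masses and flows using the density $W(T)e^{-MD-\|b\|_1}$.

A wrongly resolved type 0 triple adds at least $\log3>1$ to $D_0$. For an absolute constant $c_1>0$, a wrongly resolved type 1 triple adds at least $c_1$ to $D_1$. A correctly resolved one whose length is at distance $t$ from its optimum adds at least $c_1\min\{1,t^2\}$.

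Let $T_1=((A,y),z)$, with the true subtree on $A$. Write $u=b_A$ and $v=b_{A\cup\{y\}}$. In $T_1$, the type 1 triples containing $y$ and $z$ have lengths $u$ and $u+v$, respectively, and $-2mv\le\ell_2\le0$.

Let $D^*$ be the minimum of $D_1-\ell_2$ over $u,v\ge0$. Evaluating at $(t_y,\zeta)$ shows that $0\le D^*\le2m\zeta$. For large $N$, a minimizer therefore has $u,v\le3$. Giving all other branches length $5\log N$ makes $MD_0=O(1)$. By (5), the mass of $T_1$ is at least
$$W(T_1)\exp(-MD^*-CN\log N).\tag{12}$$

*The barrier.* We claim that every NNI move from a state $x$ of $T_1$ to a state $x'$ satisfies
$$\max\{D(x),D(x')\}\ge D^*+1.\tag{13}$$

- At a branch strictly inside some $A_i$, the move creates a wrong type 0 triple and leaves $D_1-\ell_2$ unchanged.
- At the branch above $A_1$, $A_2$ or $A$, it creates at least $m$ wrong triples of type 0 or 1, and $\ell_2$ remains nonpositive. This suffices for large $N$, because $D^*=O(1)$.
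- At the branch above $A\cup\{y\}$, suppose first that $v>2\zeta$. One of the two type 1 lengths at $x$ is then at least $\zeta/2$ from its optimum, so $D(x)\ge c_1m^2\zeta^2/4$.
- At the same branch, suppose that $v\le2\zeta$. In either new topology, the type 1 length for $y$ is at least that for $z$, so again one of them is at least $\zeta/2$ from its optimum. Also $\ell_2(x')\le4mv\le8m\zeta$. Hence $D(x')\ge c_1m^2\zeta^2/4-8m\zeta$.

For small enough $c_0$, the last two bounds exceed $2m\zeta+1$. This proves (13).

By (13), the flow out of $T_1$ is at most $\max_TW(T)\,e^{-M(D^*+1)}$. Dividing by (12) and using Assumption A,
$$Q(T_1,\{T_1\}^c)\le e^{-M+CN\log N}\,\Pi(T_1).$$

It remains to check that $\Pi(T_1)\le\frac12$. Since $D\ge0$ on $T_1$, its mass is at most $W(T_1)$. In $S_0$, take $b_A=t_y$, $b_{\{y,z\}}=1$, and all other lengths $5\log N$. At this point $D_0+D_1=O(1)$, and
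$$\ell_2\ge2m\big(0.7\log(3e-2)-1\big)\ge m/2 .$$
By (5), the mass of $S_0$ is at least $W(S_0)e^{Mm/4-CN\log N}$, which exceeds $W(T_1)$ for large $N$.

Taking $\varphi$ to be the indicator of $T_1$ in the definition of the gap now gives
$$\mathrm{Gap}\le2e^{-M+CN\log N}\le e^{-M/2}$$
for all sufficiently large $N$. ∎
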